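# A Tight Horizon Lower Bound for Nonparametric Policy Gradients on a Reaching Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric off-policy policy gradient (NOPG) of Tosatto et al. (2020) differentiates the closed-form solution of a Bellman equation built on $n$ samples. Better kernels or better-placed samples might be expected to reduce the $n$ it needs at long horizons. We determine how much they can achieve on a noise-free reaching task with $d$ joints, effective horizon $H$, and $H$ blocks of policy parameters.

Fix $d$ and let $H$ be large. Every such equation with nonnegative responsibilities and reward labels in the true range needs $n=\Omega(H^{1+d/2})$ to bring the gradient bias, averaged over uniform policy parameters, below a constant that depends only on $d$. This holds even if kernels and samples are designed with full knowledge of the task. If they must serve all smooth rewards, the smallest size for a small gradient bias $\delta$ is $\Theta(H(H/\delta)^{d/2})$. NOPG with periodic Gaussian kernels, a designed dataset and no smoothing of phases or next states attains these sizes up to logarithmic factors. With signed responsibilities, $O(H)$ samples suffice for a fixed smooth reward and accuracy.

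## 1 Introduction

Off-policy policy gradient methods aim to support many policy updates with a single dataset. NOPG (Tosatto et al., 2020, 2022) does this by turning $n$ transitions into an $n\times n$ stochastic matrix that depends differentiably on the policy. The value, the state distribution and the gradient then follow from linear systems. The number $n$ governs both the cost of collecting data and the cost of each update.

The existing analysis concerns the bias of the value with infinitely many samples. It does not say how large $n$ must be for the gradient to be accurate, or how much could be gained by changing the kernels. Statistical lower bounds (Chen and Qi, 2022) and query lower bounds (Chow and Tsitsiklis, 1989) do not settle this. They measure the difficulty of identifying an unknown system, whereas an $n$-sample Bellman equation may be too small to represent even a known one.

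We study a velocity-controlled arm whose policy has one parameter block for each of $H$ phases. Representing the phase takes order $H$ samples. We prove that a small constant gradient bias costs a further factor $H^{d/2}$, for all nonnegative kernels and all datasets with rewards in the true range. For kernels chosen independently of the reward, we also determine the dependence on the accuracy, both for the gradient and for the predicted distribution of the arm. Explicit constructions match each bound.

These results concern one model that is used across the policy class, as in NOPG. They do not bound the cost of finding a single good policy.

## 2 Notation and Background

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. We write $|z|_{\mathbb T}$ for the distance from $z$ to the nearest integer and $\operatorname{dist}$ for the Euclidean distance on $\mathbb T^d$. The horizon $H$ is a multiple of $4$, and
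$$\gamma=1-1/H,\qquad \kappa=\gamma^{H-1}\in[1/e,1].$$
The positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences.

**Nonparametric Bellman Equation.** NOPG assigns to each state-action pair a probability vector of responsibilities
$$\varepsilon_i(s,a)=\frac{\psi(s,s_i)\varphi(a,a_i)}{\sum_j\psi(s,s_j)\varphi(a,a_j)}.$$
Sample $i$ also carries a reward $r_i$ and a next-state distribution $\phi_i$. For a deterministic policy, the nonparametric Bellman equation (NPBE) has the solution
$$\hat V_\theta(s)=\varepsilon(s,\pi_\theta(s))^\top(I-\gamma P_\theta)^{-1}\mathbf r,\qquad (P_\theta)_{ij}=\int\varepsilon_j(s,\pi_\theta(s))\,\phi_i(\mathrm ds). \tag{1}$$
The gradient estimate is the derivative of (1). The construction builds on Ormoneit and Sen (2002) and Kroemer and Peters (2011).

**Finite Models.** Nonnegative weights also underlie averagers (Gordon, 1995) and stochastic factorization (Barreto et al., 2011). Saldi et al. (2017) prove order optimality in the number of grid points for models obtained by quantization. Agarwal et al. (2020) show that an exact nonnegative factorization of a transition operator can be exponentially larger than its rank. Our models need not approximate the transition operator at all, and our concern is the exponent of the horizon. Our upper bounds use moment-preserving rounding, a classical idea (Kushner and Dupuis, 2001; see also Zhang and Gurvich, 2020).

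**Communication Complexity of Addition.** The closest proof technique is due to Viola (2015). He shows that $k$ parties need $\Omega(k\log k)$ bits to test a sum modulo a prime of order $k^{1/4}$. Woodruff and Yang (2019) prove a direct-sum version. From these works we take the idea that independent inputs remain independent given a transcript, so that their uncertainties add up. Counting bits up to a constant factor, however, leaves the exponent of $n$ undetermined. We obtain the exponent from a counting inequality for Markov chains that read their inputs in an adaptive order (Proposition 2). Summing the requirements of separate blocks is in the spirit of Nečiporuk (1966). The characteristic-function estimate in Proposition 3 is of a standard type (Halász, 1977).

## 3 A Lower Bound for Arbitrary Kernels

We first specify the control problem.

**Definition 1.** The *reaching task* has states $(u,x)\in\{1,\dots,H+1\}\times\mathbb T^d$, consisting of a phase and $d$ joint angles. Actions lie in $\mathbb T^d$ and the initial state is $(1,0)$. Given $g:\mathbb T^d\to\mathbb R$, the dynamics and reward are
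$$u'=\min\{u+1,H+1\},\qquad x'=x+a,\qquad r_g((u,x),a)=\mathbf 1\{u\ge H\}\,g(x+a).$$
For $\theta=(\theta_1,\dots,\theta_H)\in(\mathbb T^d)^H$, the stationary policy $\pi_\theta$ plays $\theta_u$ in phase $u\le H$ and $0$ in phase $H+1$.

We divide all returns by $H\kappa$. The true return is then
$$J_g(\theta)=g(X),\qquad X=\theta_1+\dots+\theta_H.$$
Each block of the true gradient equals $\nabla g(X)$, whose size does not depend on $H$. We write $\nabla_1$ for the gradient with respect to $\theta_1$, and $\mathbb E_\theta$ for the average over uniform $\theta$.

**Admissible Models.** We keep only the algebraic form of the NPBE.

**Definition 2.** A *model of size $n$* consists of a measurable map $\varepsilon$ from state-action pairs to probability vectors in $\mathbb R^n$, probability measures $\phi_1,\dots,\phi_n$ on states, and labels $\mathbf r\in\mathbb R^n$. These objects may be random, but they do not depend on $\theta$. With $D$ denoting their realization, the mean estimated return is
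$$\hat J(\theta)=\frac{\mathbb E_D\hat V_\theta(1,0)}{H\kappa}.$$

Whenever gradients appear, we assume that each realization of $\hat V_\theta(1,0)$ is continuously differentiable on $(0,1)^{dH}$, with a gradient that is integrable over $(D,\theta)$. Then $\nabla_1\hat J$ denotes the mean of the gradient estimate, and $\nabla_1\hat J-\nabla_1J_g$ is its bias.

Definition 2 allows any sampling distribution, data-driven bandwidths, learned kernels and synthetic transitions. All of them may depend on the true dynamics and reward. Since a fixed dataset is a special case, the lower bounds also apply to the error of each realization.

**Policy Gradient.** Call $g$ a *goal reward* if it is infinitely differentiable, takes values in $[0,1]$, equals $1$ on $Q_1=[-\frac1{16},\frac1{16}]^d$, and vanishes outside $Q_2=[-\frac18,\frac18]^d$.

**Theorem 1.** *Let $g$ be a goal reward, $H>512d$ and $\delta_0=64^{-d}/(220d)$. Suppose that a model with labels in $[0,1]$ satisfies*
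$$\mathbb E_\theta\|\nabla_1\hat J-\nabla_1J_g\|\le\delta_0\qquad\text{or}\qquad \mathbb E_\theta|\hat J-J_g|\le\delta_0.$$
*Then $n\ge c_dH^{1+d/2}$.*

All proofs are in the supplementary material. For a model that simulates the arm step by step, the exponent has a simple explanation. Rounding errors of size $h$ add up to $h\sqrt H$, so each phase needs $H^{d/2}$ points.

A general model need not work this way. It may evaluate the policy at phases in any order, evaluate it repeatedly, and share samples between phases. The proof shows that none of this helps. Because labels are bounded, discounting forces a fixed share of the reward to come from runs that read most blocks only once. After such a read, the next sample index is the only record of that block. The counting inequality then shows that one index can serve this purpose for only a constant number of blocks.

## 4 Error Analysis of Reward-Independent Kernels

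In NOPG the kernels do not use the rewards, and each label is the reward at a sample. Under these conditions we can also determine the dependence on the accuracy.

**Definition 3.** A model is *anchored* if each index has a state-action pair $(s_i,a_i)$, the labels are $r_i=r_g(s_i,a_i)$, and the same pairs and kernels are used for every $g$. Writing $\hat J_g$ for its return, we set
$$B_{\rm grad}=\sup_{g\in\mathcal G_3}\mathbb E_\theta\|\nabla_1\hat J_g-\nabla_1J_g\|,\qquad B_{\rm dist}(\theta)=\sup_{g\in\mathcal G_1}|\hat J_g(\theta)-J_g(\theta)|.$$
Here $\mathcal G_3$ contains the $C^3$ functions whose partial derivatives of orders $0$ to $3$ are bounded by $1$. The class $\mathcal G_1$ contains the $1$-Lipschitz functions bounded by $1$. A model is *hard* if it is nonrandom, its responsibilities lie in $\{0,1\}$, and every $\phi_i$ is a point mass.

Thus $B_{\rm dist}$ is the bounded-Lipschitz error in the predicted distribution of the final joint angles. Hard models include nearest-neighbor discretization.

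**Theorem 2.** *Let $H>512d$ and $0<\delta\le1/(2\cdot10^4d^2)$. Every anchored model satisfies the following.*

*(a) If $B_{\rm grad}\le\delta$, then $n\ge c_dH(H/\delta)^{d/2}$.*

*(b) If $\mathbb E_\theta B_{\rm dist}\le\delta$, then $n\ge c_dH(\sqrt H/\delta)^{d}$.*

*(c) If the model is hard and $\sup_\theta B_{\rm dist}\le\delta$, then $n\ge c_dH(H/\delta)^{d}$.*

The proof of (a) uses only multiples of the $2d$ rewards $\cos2\pi x_k$ and $\sin2\pi x_k$. The bound is therefore not caused by the size of the reward class.

## 5 Matching Constructions

Three questions remain:

1. Are the lower bounds attained?
2. Do Gaussian kernels attain them?
3. Is nonnegativity needed for them to hold?

**Theorem 3.** *Let $0<\delta\le1/2$.*

*(i) Each condition in Theorem 2 is met by a nonrandom anchored model whose size is at most the stated bound with $C_d$ in place of $c_d$. Each $\phi_i$ is the point mass at the true successor of $(s_i,a_i)$. The accuracy holds at every $\theta$ and, in (a), for every block of the gradient.*

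*(ii) In (a) and (b) one may use NOPG with periodic Gaussian kernels on angles and actions, with no smoothing of phases or next states. On a suitable dataset this costs an extra factor of at most $C_d\log^{d/2}(H/\delta)$.*

*(iii) Suppose responsibilities may be negative, while still summing to one. For every infinitely differentiable $g$, a model with true reward labels and size $C(g,\delta)H$ has error at most $\delta$ in the return and in every gradient block, at every $\theta$.*

Applying (i) to a multiple of a goal reward shows that Theorem 1 is also tight. The dataset in (ii) lies on the diagonal $x=a$. On that diagonal the product of the state and action kernels acts as one kernel in $x+a$, so the action dimensions require no additional grid. Table 1 collects the results.

| Models | Requirement | Smallest size |
|---|---|---|
| Labels in $[0,1]$, tailored to one goal reward | Mean gradient bias $\delta_0$ | $\Theta(H^{1+d/2})$ |
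| Anchored | $B_{\rm grad}\le\delta$ | $\Theta(H^{1+d/2}\delta^{-d/2})$ |
| Anchored | $B_{\rm dist}\le\delta$, on average or for all $\theta$ | $\Theta(H^{1+d/2}\delta^{-d})$ |
| Anchored and hard | $B_{\rm dist}\le\delta$ for all $\theta$ | $\Theta(H^{1+d}\delta^{-d})$ |

*Table 1: Optimal sizes on the reaching task for fixed $d$, large $H$ and small $\delta$. In the first row the goal reward is also fixed.*

## 6 Conclusion and Future Work

A stochastic transition matrix makes the NPBE solvable for every dataset and policy. On the reaching task, this property costs a factor $H^{d/2}$ in the number of samples at small constant accuracy. With labels in the reward range, no choice of kernels or data removes that factor. Periodic Gaussian kernels on a suitable dataset are already optimal up to logarithms.

The example has $dH$ policy parameters, and our constants are not optimized in $d$. It remains open what the optimal size is for policies with a fixed number of parameters, and how much a model can gain from labels far outside the reward range.

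# Supplementary Material

## A The Lower Bounds

We prove four propositions and then deduce Theorems 1 and 2.

Draw $\theta$ uniformly and independently of the model $D$. A *run* is the Markov chain
$$S_1=(1,0),\qquad I_t\sim\varepsilon(S_t,\pi_\theta(S_t)),\qquad S_{t+1}\sim\phi_{I_t}.$$
Let $G\ge1$ be independent of everything else, with $\Pr(G\ge t)=\gamma^{t-1}$. Expanding (1) as a geometric series gives
$$\kappa\hat J(\theta)=\mathbb E[r_{I_G}\mid\theta]. \tag{2}$$

Step $t$ *reads* block $u\le H$ if $S_t$ has phase $u$. Let $A_t$ be the event that all blocks are read in the first $t$ steps. It is empty for $t<H$. The transcript up to step $t$ is $W_t=(D,S_1,I_1,\dots,S_t,I_t)$. Set
$$L=5H/4,\qquad L'=3H/2,\qquad W=W_{L'}.$$
Since $\gamma^{H/4}\le e^{-1/4}<4/5$,
$$\Pr(G\ge H)=\kappa,\qquad \Pr(H\le G\le L)\ge\kappa/5. \tag{3}$$

**Proposition 1.** *Given $W_t$, the blocks are independent. The density of $\theta_u$ is proportional to the product of $\varepsilon_{I_\tau}(S_\tau,\theta_u)$ over the steps $\tau\le t$ that read $u$. In particular, outside $A_t$ the conditional law of $X$ is uniform.*

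*Proof.* Fix $D$. Consider the finite measure on paths that uses counting measure for each index and $\phi_{I_\tau}$ for each following state. It does not depend on $\theta$. Given $\theta$, the run has density $\prod_{\tau\le t}\varepsilon_{I_\tau}(S_\tau,\pi_\theta(S_\tau))$ with respect to this measure. Each factor involves at most one block, so Bayes' rule gives the product form. An unread block is uniform and independent of the others, which makes $X$ uniform. ∎

Let $U$ be the set of blocks read exactly once in the first $L'$ steps. Put $\bar\varepsilon_j(s)=\int_{\mathbb T^d}\varepsilon_j(s,a)\,\mathrm da$. If $u\in U$ is read at step $\tau$, define $w_u=\bar\varepsilon_{I_\tau}(S_\tau)$, which is positive almost surely. By Proposition 1, the density of $\theta_u$ given $W$ is at most $1/w_u$.

**Proposition 2.** *Every model of size $n$ satisfies*
$$\mathbb E\Big[\mathbf 1_{A_L}\sum_{u\in U}\frac1{w_u}\Big]\le5n.$$

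*Proof.* Fix $D$. Let $\tau_u$ be the first step that reads $u$, with $\tau_u=\infty$ if there is none. For each index $j$, let $\omega^j$ be a further run with the same $\theta$, whose first state is drawn from $\phi_j$. Given $\theta$, it is independent of the original run. Let $F_{u,j}$ be the event that

1. $\tau_u\le L$;
2. $\omega^j$ does not read $u$ in its first $L'-\tau_u$ steps;
3. $\omega^j$ reads every block $v$ with $\tau_v>\tau_u$ in its first $L-\tau_u$ steps.

Let $\Pi_u=(S_1,I_1,\dots,I_{\tau_u-1},S_{\tau_u})$ be the original run stopped just before it uses $\theta_u$, with a dummy value if $\tau_u>L$. Its law given $\theta$ does not depend on $\theta_u$. Hence $\theta_u$ is uniform given $\Pi_u$ and the other blocks. When $\tau_u\le L$, the prefix $\Pi_u$ determines both $\tau_u$ and the set $\{v:\tau_v>\tau_u\}$.

Put $f_{u,j}=\Pr(F_{u,j}\mid\Pi_u,\theta)$. This probability does not depend on $\theta_u$ either. Indeed, the event is decided by the first $L'-\tau_u$ steps of $\omega^j$, and on the event these steps never use $\theta_u$.

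By the Markov property, $f_{u,j}$ is also the probability of $A_L\cap\{u\in U\}$ given $\theta$, $\Pi_u$ and $I_{\tau_u}=j$. Therefore
$$\mathbb E\Big[\frac{\mathbf 1_{A_L}\mathbf 1\{u\in U\}}{w_u}\Big]=\mathbb E\Big[\mathbf 1\{\tau_u\le L\}\sum_{j:\,\bar\varepsilon_j(S_{\tau_u})>0}\frac{\varepsilon_j(S_{\tau_u},\theta_u)}{\bar\varepsilon_j(S_{\tau_u})}\,f_{u,j}\Big]\le\sum_{j=1}^n\Pr(F_{u,j}).$$
The last step integrates over $\theta_u$, under which each ratio has mean one.

Now suppose that $F_{u,j}$ and $F_{v,j}$ both hold and $\tau_u<\tau_v$. Then $\omega^j$ reads $v$ within $L-\tau_u$ steps, but not within $L'-\tau_v$ steps. Thus $\tau_v-\tau_u>L'-L=H/4$. Distinct blocks have distinct first-read times, and the times in question lie in $[1,5H/4]$. So for each $j$, at most five of the events $F_{u,j}$ hold together. Summing over $u$ proves the claim. ∎

For $k\le d$ and an integer $m$, define $\chi_k(m)=\mathbb E[e^{2\pi\mathrm imX_k}\mid W]$.

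**Proposition 3.** *Let $H>512d$, $p\in(0,1)$ and $w=pH/(20n)$.*

*(a) Let $K$ be the event that at least $H/4$ blocks have density at most $1/w$ given $W$. Then $\Pr(A_L\setminus K)\le p$.*

*(b) Let $M\ge1$ be an integer and $0<\eta\le1/2$. Suppose that, with probability greater than $p$, the event $A_L$ holds and $|\chi_k(m)|\ge1-\eta$ for all $k\le d$ and $1\le m\le M$. Then*
$$n\ge\frac{pH}{20}\Big(\frac{HM^2}{1024\,d\eta}\Big)^{d/2}.$$

*Proof.* (a) On $A_L$ we have $|U|+2(H-|U|)\le L'$, so $|U|\ge H/2$. By Proposition 2 and Markov's inequality, the part of $A_L$ on which $\sum_{u\in U}1/w_u>5n/p$ has probability at most $p$. On the rest of $A_L$, at most $H/4$ members of $U$ have $1/w_u>1/w$. Hence $K$ holds there.

(b) We first show that
$$\frac1M\sum_{m=1}^M(1-\cos2\pi mz)\ge\frac12\min\{1,M^2|z|_{\mathbb T}^2\}. \tag{4}$$
If $|z|_{\mathbb T}\le1/(2M)$, this follows from $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$. Otherwise the formula for the Dirichlet kernel gives $\sum_{m\le M}\cos2\pi mz\le1/(4|z|_{\mathbb T})\le M/2$.

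By (a), we can fix a transcript in $K$ on which all the bounds on $\chi_k(m)$ hold. In particular $w\le1$. Let $\Delta_u$ be the difference of two independent draws from the conditional law of $\theta_u$. For at least $H/4$ blocks, $\Delta_u$ has density at most $1/w$, so
$$\Pr\Big(\max_k|\Delta_{u,k}|_{\mathbb T}\le w^{1/d}/4\Big)\le2^{-d}\le\frac12. \tag{5}$$
By Proposition 1, $|\chi_k(m)|^2=\prod_u\mathbb E\cos2\pi m\Delta_{u,k}$, and every factor lies in $[0,1]$. Using $-\log y\ge1-y$, then (4) and (5), we obtain
$$\sum_{k=1}^d\frac1M\sum_{m=1}^M\big(-\log|\chi_k(m)|^2\big)\ge\frac H{256}\min\{1,M^2w^{2/d}\}.$$
The left side is at most $4d\eta\le2d<H/256$. The minimum is therefore attained by its second argument, and $M^2w^{2/d}\le1024\,d\eta/H$. Substituting the definition of $w$ gives the claim. ∎

**Proposition 4.** *If $F=\hat J-J_g$ satisfies $\mathbb E\|\nabla_1F\|\le\delta$, then $\mathbb E\big|\mathbb E[F\mid X]-\mathbb EF\big|\le d\delta$.*

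*Proof.* By our integrability assumption and Fubini's theorem, $F$ is absolutely continuous on almost every coordinate line in $\theta_1$, with derivatives given by $\nabla_1F$. An absolutely continuous function on $(0,1)$ satisfies $\int|f-\int f|\le\int|f'|$. Apply this to each coordinate of $\theta_1$ in turn. For $F_0=\int F\,\mathrm d\theta_1$ it gives $\mathbb E|F-F_0|\le d\delta$. Since $X$ is independent of $(\theta_2,\dots,\theta_H)$, we have $\mathbb E[F_0\mid X]=\mathbb EF$. Conditioning on $X$ finishes the proof. ∎

### Proof of Theorem 1

Let $v=8^{-d}$ be the volume of $Q_1$, and define
$$f(x)=\kappa^{-1}\mathbb E[\mathbf 1_{A_G}r_{I_G}\mid X=x].$$
The labels lie in $[0,1]$, the event $A_G$ implies $G\ge H$, and $G$ is independent of $X$. Hence $0\le f\le1$.

By Proposition 1, $\mathbb E[\mathbf 1_{A_G^c}r_{I_G}\mid X]$ is constant. So (2) shows that $\mathbb E[\hat J\mid X]-f(X)$ is constant. Under either hypothesis of the theorem there is thus a constant $b$ with
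$$\|f-g-b\|_{L^1}\le d\delta_0.$$
For the gradient hypothesis this uses Proposition 4, and for the value hypothesis it uses Jensen's inequality.

We have $f-g\le0$ on $Q_1$ and $f-g\ge0$ outside $Q_2$. Both regions have volume at least $v$, so $|b|\le d\delta_0/v$. It follows that
$$\|f-g\|_{L^1}\le2d\delta_0/v=v/110.$$

Let $Y=\kappa^{-1}\mathbf 1\{G\le L\}\mathbf 1_{A_G}r_{I_G}$. This is a function of $(G,W)$ with values in $[0,e]$, and it vanishes outside $A_L$. By (3),
$$\mathbb EY\ge\int_{Q_1}f-\frac{v\Pr(G>L)}\kappa\ge\frac v5-\frac v{110},\qquad \mathbb E[Y\mathbf 1\{X\notin Q_2\}]\le\frac v{110}.$$
Put $\rho=\Pr(X\notin Q_2\mid W)$. Since $G$ is independent of $(\theta,W)$, the second inequality says that $\mathbb E[Y\rho]\le v/110$. Consequently
$$\mathbb E[Y\mathbf 1\{\rho\le1/10\}]\ge\frac v5-\frac{11v}{110}=\frac v{10}.$$
The event $A_L\cap\{\rho\le1/10\}$ therefore has probability greater than $v/30$. On this event, for every $k$,
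$$\operatorname{Re}\chi_k(1)\ge0.9\cos(\pi/4)-0.1>1/2.$$
Proposition 3(b) with $p=v/30$, $M=1$ and $\eta=1/2$ gives
$$n\ge\frac{8^{-d}H}{600}\Big(\frac H{512d}\Big)^{d/2}.\qquad∎$$

### Proof of Theorem 2

Write $s_i=(u_i,x_i)$ and $y_i=x_i+a_i$, so that $r_i=\mathbf 1\{u_i\ge H\}g(y_i)$.

**For the Gradient.** Fix $k$ and extend returns linearly to the complex reward $g(x)=e^{2\pi\mathrm ix_k}$. Its labels have modulus at most $1$. Its real and imaginary parts, divided by $(2\pi)^3$, lie in $\mathcal G_3$. Since $\mathbb Ee^{-2\pi\mathrm iX_k}=0$, Proposition 4 gives
$$\big|\mathbb E[(\hat J_g-J_g)e^{-2\pi\mathrm iX_k}]\big|\le2(2\pi)^3d\delta\le500d\delta.$$
Let $b_t=\mathbb E[r_{I_t}e^{-2\pi\mathrm iX_k}]$. By (2),
$$\sum_t\Pr(G=t)\,|b_t|\ge\kappa(1-500d\delta). \tag{6}$$
We bound $b_t$ in three ranges.

- For $t<H$, Proposition 1 gives $b_t=0$.
- For $H\le t\le L$, Proposition 1 at step $L$ shows that the complement of $A_L$ contributes nothing. Conditioning on $W$ gives $|b_t|\le\mathbb E[\mathbf 1_{A_L}|\chi_k(1)|]$.
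- For $t>L$, we have $|b_t|\le1$.

Together with (3) and (6), these bounds yield
$$\mathbb E\big[1-\mathbf 1_{A_L}|\chi_k(1)|\big]\le2500d\delta.$$
Set $\eta=10^4d^2\delta\le1/2$. By Markov's inequality and a union bound over $k$, with probability at least $3/4$ the event $A_L$ holds and all $|\chi_k(1)|$ are at least $1-\eta$. Proposition 3(b) with $p=1/2$ and $M=1$ proves (a).

**For the Distribution.** Let $R=\{u_{I_G}\ge H\}$ and $\ell_t=\min\{1,\operatorname{dist}(y_{I_t},X)\}$. For each $\theta$, the functions $g=1$ and $g=\min\{1,\operatorname{dist}(\cdot,X)\}$ lie in $\mathcal G_1$. By (2),
$$\Pr(R)\ge\kappa(1-\delta),\qquad \mathbb E[\mathbf 1_R\ell_G]\le\kappa\delta.$$
Outside $A_t$, Proposition 1 gives $\mathbb E[\ell_t\mid W_t]\ge1/4$. Hence $\Pr(R\setminus A_G)\le4\kappa\delta$. The event $E=R\cap A_G$ therefore has probability at least $\kappa(1-5\delta)$, and it is contained in $\{G\ge H\}$. By (3),
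$$\Pr(E^c\mid H\le G\le L)\le25\delta,\qquad \mathbb E[\mathbf 1_E\ell_G\mid H\le G\le L]\le5\delta. \tag{7}$$
For $H\le t\le L$, define $\xi_t=\mathbb E[\ell_t\mid W]$ on $A_L$ and $\xi_t=1$ elsewhere. By (7), some such $t$ has $\mathbb E\xi_t\le30\delta$. So $\xi_t\le120\delta<1$ with probability at least $3/4$. In that case $A_L$ holds. Since $y_{I_t}$ is determined by $W$, we also have
$$|\chi_k(m)|\ge1-2\pi m\,\mathbb E\big[|X_k-y_{I_t,k}|_{\mathbb T}\mid W\big]\ge1-240\pi m\delta.$$
This is at least $1/2$ for $m\le M=\lfloor1/(1600\delta)\rfloor$, and $M\ge1/(3200\delta)$. Proposition 3(b) with $p=\eta=1/2$ proves (b).

**For Hard Models.** Now $W$ is a function of $\theta$ with finitely many values. The parameters that produce a given value form a product set $\Theta_1\times\dots\times\Theta_H$, on which the conditional law is uniform.

By (7), with probability at least $1-50\delta>1/2$ the transcript satisfies $\Pr(E\mid W,H\le G\le L)\ge1/2$. Such a transcript lies in $A_L$ and has
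$$\sum_{t\le L}\Pr(G=t)\,\mathbf 1\{u_{I_t}\ge H\}\ge\kappa/10. \tag{8}$$
By Proposition 3(a) with $p=1/2$, we can fix one of these transcripts for which at least $H/4$ of the sets $\Theta_u$ have volume at least $w=H/(40n)$.

For every $\theta$ in its product set, the bound $B_{\rm dist}(\theta)\le\delta$ gives
$$\sum_{t\le L}\Pr(G=t)\,\mathbf 1\{u_{I_t}\ge H\}\,\ell_t\le\kappa\delta.$$
The indices $I_t$ in this sum are the same throughout the product set. By (8) and the triangle inequality, $\Theta_1+\dots+\Theta_H$ has diameter at most $20\delta$.

Fix $k$ and choose two points from each $\Theta_u$. Order each pair so that its difference in coordinate $k$ has a representative $z_u\in[0,20\delta]$. Every partial sum $z_1+\dots+z_u$ lies within $20\delta$ of an integer. As $60\delta<1$, induction shows that all partial sums are at most $20\delta$.

Thus the diameters of the sets $\Theta_u$ in coordinate $k$ sum to at most $20\delta$. A set of volume at least $w$ has diameter at least $w^{1/d}/2$ in some coordinate. Summing over $k$ gives $Hw^{1/d}/8\le20d\delta$, which proves (c). ∎

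## B The Constructions

A *rounding rule* is a family of probability vectors $(\lambda_j(z))_{j\in\mathbb Z}$, indexed by $z\in\mathbb R$, with $\lambda_{j+1}(z+1)=\lambda_j(z)$. Its moments are $m_q(z)=\sum_j\lambda_j(z)(j-z)^q$.

A rule and an integer $N\ge1$ define a *lattice model* of size $(H+1)N^d$. Its indices are the pairs $(u,y)$ with $y\in(N^{-1}\mathbb Z/\mathbb Z)^d$. At $((u,x),a)$, it rounds the coordinates of $N(x+a)$ independently, divides by $N$, and selects the resulting index in phase $u$. Index $(u,y)$ is anchored at any pair in phase $u$ with $x+a=y$, and it moves to the true successor of that pair.

**Proposition 5.** *Let $\sigma\ge1$ and $\zeta\ge0$. Suppose that the rule is $C^1$, that $\lambda_j(z)$ and $\lambda_j'(z)$ decay exponentially in $|j-z|$, and that for an absolute constant $C$,*
$$|m_1|,\ |m_1'|,\ |m_2'|\le\zeta,\qquad m_2\le C\sigma^2,\qquad \sum_j|\lambda_j'(z)|\,|j-z|^3\le C\sigma^2.$$
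*Then, for all $\theta$, all $u\le H$ and all $g\in\mathcal G_3$,*
$$B_{\rm dist}(\theta)\le C_d\Big(H\zeta+\frac{\sigma\sqrt H}N\Big),\qquad \|\nabla_{\theta_u}(\hat J_g-J_g)\|\le C_d\Big(H\zeta+\frac{\sigma^2H}{N^2}\Big).$$

*Proof.* Fix $\theta$. The run stays on the lattice, so the law of each rounding error depends only on the corresponding action coordinate. At step $t\ge H$ the selected point is $X+\Xi_t$, where $\Xi_t$ is a sum of $t$ independent error vectors with independent coordinates. Hence
$$\|\mathbb E\Xi_t\|\le C_dt\zeta,\qquad \mathbb E\|\Xi_t-\mathbb E\Xi_t\|^2\le C_dt\sigma^2/N^2. \tag{9}$$
By (2), $\hat J_g=\mathbb E[g(X+\Xi_G)\mid G\ge H]$. Since $\mathbb E[G\mid G\ge H]=2H-1$, the first claim follows from (9).

For the second, fix $u$, $k$ and $t\ge H$, and put $z=N\theta_{u,k}$. Let $\Xi$ be $\Xi_t$ without the error from coordinate $k$ of step $u$. Its law does not depend on $\theta_{u,k}$, and it also satisfies (9). With $\mathbf e_k$ the $k$th unit vector, define $f(y)=\mathbb Eg(X+\Xi+y\mathbf e_k)$. The point $X+(j-z)\mathbf e_k/N$ does not depend on $\theta_{u,k}$, so
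$$\frac{\partial}{\partial\theta_{u,k}}\mathbb Eg(X+\Xi_t)=N\sum_j\lambda_j'(z)\,f\Big(\frac{j-z}N\Big).$$
Differentiating the moments gives
$$\sum_j\lambda_j'=0,\qquad \sum_j\lambda_j'\,(j-z)=1+m_1',\qquad \sum_j\lambda_j'\,(j-z)^2=m_2'+2m_1.$$
By Taylor's theorem with a third-order remainder, the derivative differs from $f'(0)$ by at most $C_d(\zeta+\sigma^2/N^2)$.

Finally, $f'(0)=\mathbb E\,\partial_kg(X+\Xi)$. Expanding around $X+\mathbb E\Xi$ and using (9) gives
$$|f'(0)-\partial_kg(X)|\le C_d(t\zeta+t\sigma^2/N^2).$$
These bounds are uniform in $\theta$ and linear in $t$. We may therefore differentiate the average over $G$ term by term, which proves the claim. ∎

### Proof of Theorem 3

**For Spline Kernels.** For $|z|\le1/2$, set
$$\lambda_{\pm1}(z)=\tfrac12(\tfrac12\pm z)^2,\qquad \lambda_0(z)=\tfrac34-z^2,$$
with all other weights zero, and extend by translation. This is the quadratic B-spline rule. It is $C^1$ with $m_1=0$ and $m_2=1/4$, so Proposition 5 applies with $\zeta=0$ and $\sigma=1$. Take $N=\lceil C_d\sqrt{H/\delta}\rceil$ for (a) and $N=\lceil C_d\sqrt H/\delta\rceil$ for (b).

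For (c), round to the nearest integer. Only the first $H$ steps produce errors, and their total length is at most $H\sqrt d/(2N)$. Taking $N=\lceil H\sqrt d/\delta\rceil$ completes (i).

**For Gaussian Kernels.** Let $k_h(z)=\sum_{m\in\mathbb Z}e^{-(z+m)^2/(2h^2)}$. For each phase $u$ and each $z\in((2N)^{-1}\mathbb Z/\mathbb Z)^d$, take the sample with state $(u,z)$ and action $z$. Its next angles are $2z$. Use the kernel $k_h$ in every angle and action coordinate, the indicator of equal phases, and point masses at the observed next states.

In one coordinate we have the identity
$$\sum_{z\in\mathbb T:\,2z=y}k_h(x-z)\,k_h(a-z)=k_{\sqrt2h}(x+a-y)\,k_{\sqrt2h}(x-a). \tag{10}$$
To see this, write $z=(y+b)/2$ with $b\in\{0,1\}$, and expand the two kernels with summation indices $m,m'$. Apply $\alpha^2+\beta^2=\frac12(\alpha+\beta)^2+\frac12(\alpha-\beta)^2$ in the exponent. The map $(m,m',b)\mapsto(m+m'-b,\ m-m')$ is a bijection onto $\mathbb Z^2$, which gives (10).

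The last factor in (10) cancels when the responsibilities are normalized. Samples with the same $(u,2z)$ have the same label and successor, so they can be merged. This NOPG model, of size $(H+1)(2N)^d$, therefore has the same return as the lattice model with
$$\lambda_j(z)=\frac{e^{-(j-z)^2/(2\sigma^2)}}{Z(z)},\qquad \sigma=\sqrt2\,hN.$$
By Poisson summation, the normalizer is
$$Z(z)=\sigma\sqrt{2\pi}\Big(1+2\sum_{m\ge1}e^{-2\pi^2\sigma^2m^2}\cos2\pi mz\Big).$$
Direct differentiation gives
$$m_1=\sigma^2Z'/Z,\qquad m_2=\sigma^2+\sigma^4Z''/Z,\qquad \lambda_j'=\lambda_j\,(j-z-m_1)/\sigma^2.$$
For $\sigma\ge1$, the first three derivatives of $Z$ are $O(e^{-2\pi^2\sigma^2}Z)$. The absolute moments of orders three and four are $O(\sigma^3)$ and $O(\sigma^4)$. Hence Proposition 5 applies with $\zeta=O(e^{-\sigma^2})$.

Choose $\sigma^2=\log(C_dH/\delta)$. Then take $N=\lceil C_d\sigma\sqrt{H/\delta}\rceil$ for (a) and $N=\lceil C_d\sigma\sqrt H/\delta\rceil$ for (b). This proves (ii).

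**For Signed Kernels.** Let $N=2M+1$. Use the indices, labels and successors of the lattice model, and in phase $u$ give index $(u,y)$ the weight
$$\prod_{k=1}^d\frac1N\sum_{m=-M}^Me^{2\pi\mathrm im(x_k+a_k-y_k)}.$$
These are the weights of trigonometric interpolation. They are real, sum to one, and reproduce every trigonometric polynomial of degree at most $M$ in each coordinate.

The matrix $P_\theta$ advances the phase and acts as the identity in phase $H+1$. Thus $I-\gamma P_\theta$ is invertible, and its inverse is the geometric series. Let $g_N$ be the trigonometric interpolant of $g$ on the lattice. Translation preserves degrees, so backward induction over the phases gives $\hat J_g(\theta)=g_N(X)$ exactly.

For infinitely differentiable $g$, the Fourier coefficients decay faster than any power, so $g_N\to g$ in $C^1$. A value of $N$ that depends only on $g$ and $\delta$ therefore suffices. This proves (iii). ∎
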